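# A Short Proof of Convergence Rates for Gaussian Slice Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

The slice-matching scheme moves a source distribution toward a target by matching one-dimensional marginals along random orthonormal bases. Thurin, Boyer and Nadjahi (2026) give polynomial convergence rates for a Gaussian source and a standard Gaussian target. We give a short, self-contained proof of their theorem. After the first iteration, a step of size $\gamma$ contracts $\operatorname{Tr}(\Sigma_k^{-1})-d$ in expectation by the factor $1-2\gamma/(d+2)$, where $\Sigma_k$ is the current covariance. This follows from the convexity of $x^2$ and $x^{-2}$ and from one fourth moment on the sphere. The conclusion is also stronger: for step sizes $(k+1)^{-\alpha}$ with $0\le\alpha<1$, the expected loss is at most an explicit constant times $\exp(-2k^{1-\alpha}/(d+2))$.

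## 1 Introduction

Transporting one probability distribution onto another is a basic task in generative modeling and density estimation. Optimal transport is costly in high dimension, but it is explicit on the line. Sliced methods take advantage of this by working only with one-dimensional projections.

**Sliced optimal transport and slice matching.** The Iterative Distribution Transfer (IDT) algorithm of Pitié et al. (2007) repeatedly draws an orthonormal basis and matches the marginals along its axes to those of the target. The slice-matching scheme of Li et al. (2023) performs only a fraction $\gamma_k$ of this move at iteration $k$. It can be viewed as stochastic gradient descent on the squared Sliced-Wasserstein distance of Rabin et al. (2011).

**Related works.** The main theorem of Thurin et al. (2026) concerns a Gaussian source, a standard Gaussian target and step sizes $\gamma_k=(k+1)^{-\alpha}$. It bounds the expected loss by $Ck^{-(2\alpha-1)}$ when $2/3<\alpha<1$, and by $Ck^{-(1-\alpha-\epsilon)}$ when $0<\alpha<2/3$. Their argument combines a descent lemma in Wasserstein space, a Polyak–Łojasiewicz (PL) inequality with a random constant, moment bounds on $1/\lambda_{\min}(\Sigma_k)$, a truncation argument and Chung-type lemmas.

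With unit steps and a standard Gaussian target, the scheme is also known as iterative Gaussianization (Chen and Gopinath, 2000; Laparra et al., 2011). For Gaussian inputs close to the target, Draxler et al. (2023, Theorem 2) already identified $1-2/(d+2)$ as the approximate contraction factor of the Kullback–Leibler (KL) divergence. For a closely related mean-field iteration on Gaussians, Chen and Liu (2025, Theorem 2.2) prove a KL contraction by $1-2/((d+2)\chi^2)$, where $\chi$ is the condition number of the current iterate. In continuous time, Cozzi and Santambrogio (2025) prove convergence of the Sliced-Wasserstein flow to a standard Gaussian target.

Our potential has a precedent in numerical linear algebra. Detherage and Shah (2025) analyze randomly pivoted matrix factorizations through the quantity $\sum_i B_{ii}(B^{-1})_{ii}-d$, for a positive definite $d\times d$ matrix $B$. Their iteration is different, but this quantity is exactly the value of our potential after a unit step, with $B$ the covariance written in the sampled basis.

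**Contributions.** We prove the theorem of Thurin et al. (2026) in full by following two numbers, $\operatorname{Tr}(\Sigma_k)$ and $\operatorname{Tr}(\Sigma_k^{-1})$. The first is at most $d$ after one iteration. Given this, the mean of the second obeys a linear recursive inequality whose coefficients depend only on $d$ and the step size. No gradient, PL inequality or separate control of extreme eigenvalues is needed. The resulting bound decays faster than every power of $k$ and also covers $\alpha=0$ and $\alpha=2/3$.

Several ingredients appear in Thurin et al. (2026): the covariance recursion, the bound on $\operatorname{Tr}(\Sigma_k)$ (based on the moment matching of Li and Moosmüller, 2024), the scalar inequalities (8) below, and the classical fourth moments of the sphere. We reprove everything we use. The new step is to apply these facts to the trace of the inverse covariance, for which the recursion closes.

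**Structure.** Section 2 defines the scheme. Section 3 states and proves the result, and Section 4 concludes. Appendix A contains the computation of the spherical moment.

**Notation.** For a symmetric positive definite matrix $S\in\mathbb R^{d\times d}$, written $S\succ0$, let $\rho_S=\mathcal N(0,S)$. The image of a measure $\nu$ under a map $T$ is $T_\sharp\nu$. For a unit vector $\theta$, the image of $\nu$ under $x\mapsto\theta^\top x$ is $\nu^\theta$. We write $\mathbb E_\theta$ for the average over a uniform $\theta\in\mathbb S^{d-1}$, and $\mathbb E_P$ for the average over a Haar-distributed $P\in O(d)$. Each fixed column of such a $P$ is uniform on $\mathbb S^{d-1}$.

## 2 Background on the Slice-Matching Scheme

Throughout, the target is $\mu=\mathcal N(0,\mathbf I_d)$. The squared Wasserstein distance $W_2^2(\sigma,\mu)$ is the infimum of $\mathbb E\|X-Y\|^2$ over couplings of $X\sim\sigma$ and $Y\sim\mu$. The loss is

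$$
\mathscr F(\sigma)=\frac d2\,SW_2^2(\sigma,\mu)=\frac d2\,\mathbb E_\theta\big[W_2^2(\sigma^\theta,\mu^\theta)\big].
$$

**The scheme.** Given an orthonormal basis $P=[\theta_1,\dots,\theta_d]$, let $t_i$ be the nondecreasing map sending $\sigma^{\theta_i}$ to $\mu^{\theta_i}$, and set

$$
T_{\sigma,P}(x)=\sum_{i=1}^d t_i(\theta_i^\top x)\,\theta_i .
$$

Let $P_1,P_2,\dots$ be independent Haar-distributed bases, and let $\gamma_k\in[0,1]$ be deterministic step sizes. The iterates are

$$
\sigma_{k+1}=\big((1-\gamma_k)\,\mathrm{Id}+\gamma_k\,T_{\sigma_k,P_{k+1}}\big)_\sharp\,\sigma_k,\qquad k\ge0. \tag{1}
$$

**Gaussian updates.** Suppose the current measure is $\rho_S$. Its marginal along $\theta_i$ is $\mathcal N(0,s_i)$ with $s_i=\theta_i^\top S\theta_i>0$, so $t_i(u)=u/\sqrt{s_i}$. A step of size $\gamma$ is therefore a linear map $A$, and it sends $\rho_S$ to $\rho_{S_+}$, where

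$$
S_+=ASA,\qquad A=\sum_{i=1}^d a_i\,\theta_i\theta_i^\top,\qquad a_i=1-\gamma+\gamma\,s_i^{-1/2}>0. \tag{2}
$$

In particular $S_+\succ0$. If $\sigma_0=\rho_\Sigma$, then $\sigma_k=\rho_{\Sigma_k}$ for all $k$, where $\Sigma_0=\Sigma$ and $\Sigma_k\succ0$ is a function of $P_1,\dots,P_k$.

## 3 Convergence Analysis via the Inverse Covariance

### 3.1 Main result: convergence rates for Gaussian measures

**Theorem 1.** *Let $\sigma_0=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, let $\mu=\mathcal N(0,\mathbf I_d)$, and set*

$$
K=\frac{\operatorname{Tr}(\Sigma)\operatorname{Tr}(\Sigma^{-1})-d^2}{d+2}.
$$

*If $\gamma_0=1$ and $\gamma_k\in[0,1]$ for all $k$, then the iterates (1) satisfy, for every $k\ge1$,*

$$
2\,\mathbb E[\mathscr F(\sigma_k)]\;\le\;\mathbb E[W_2^2(\sigma_k,\mu)]\;\le\;K\prod_{j=1}^{k-1}\Big(1-\frac{2\gamma_j}{d+2}\Big). \tag{3}
$$

*In particular, if $\gamma_k=(k+1)^{-\alpha}$ with $0\le\alpha<1$, then for every $k\ge1$,*

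$$
\mathbb E[\mathscr F(\sigma_k)]\;\le\;K\exp\Big(-\frac{2k^{1-\alpha}}{d+2}\Big). \tag{4}
$$

**Corollary 2** (main theorem of Thurin et al., 2026). *Let $\sigma_0$ and $\mu$ be as above, and let $\gamma_k=(k+1)^{-\alpha}$. There is a constant $C>0$, depending only on $\Sigma$, $d$ and $\alpha$, such that for all $k\ge1$:*

1. *if $2/3<\alpha<1$, then $\mathbb E[\mathscr F(\sigma_k)]\le C/k^{2\alpha-1}$;*
2. *if $0<\alpha<2/3$, then $\mathbb E[\mathscr F(\sigma_k)]\le C/k^{1-\alpha-\epsilon}$ for all $0<\epsilon<\min(\alpha,1-\alpha)$.*

*Proof.* Since $\alpha<1$, the sequence $k\exp(-2k^{1-\alpha}/(d+2))$ is bounded. Hence (4) gives $\mathbb E[\mathscr F(\sigma_k)]\le C/k$. Both $2\alpha-1$ and $1-\alpha-\epsilon$ are less than $1$. ∎

We prove Theorem 1 using the potential

$$
V(S)=\operatorname{Tr}(S^{-1})-d.
$$

Step 1 shows that $V$ bounds the loss when $\operatorname{Tr}(S)\le d$. Step 2 bounds the trace and the potential after one iteration. Step 3 iterates these bounds.

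### 3.2 Step 1: A static bound on the loss

**Lemma 3.** *If $S\succ0$ and $\operatorname{Tr}(S)\le d$, then $2\mathscr F(\rho_S)\le W_2^2(\rho_S,\mu)\le V(S)$.*

*Proof.* Any coupling $(X,Y)$ of $\rho_S$ and $\mu$ projects to a coupling of their marginals along $\theta$. Since $\mathbb E_\theta[(\theta^\top z)^2]=\|z\|^2/d$, we get $2\mathscr F(\rho_S)\le\mathbb E\|X-Y\|^2$. This proves the first inequality.

For the second, take $X=S^{1/2}Y$ and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $S$. The number $1$ lies between $\lambda_j^{1/2}$ and $\lambda_j^{-1/2}$, so

$$
W_2^2(\rho_S,\mu)\le\sum_{j}\big(\lambda_j^{1/2}-1\big)^2\le\sum_{j}\big(\lambda_j^{1/2}-\lambda_j^{-1/2}\big)^2=\operatorname{Tr}(S)+\operatorname{Tr}(S^{-1})-2d\le V(S).\qquad∎
$$

### 3.3 Step 2: The effect of one iteration

**Lemma 4.** *Let $S\succ0$ and $\gamma\in[0,1]$, and define $S_+$ by (2). Then*

$$
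\operatorname{Tr}(S_+)\le(1-\gamma)\operatorname{Tr}(S)+\gamma d\qquad\text{for every basis }P, \tag{5}
$$

$$
\mathbb E_P[V(S_+)]\le(1-\gamma)V(S)+\gamma\,\frac{\operatorname{Tr}(S)\operatorname{Tr}(S^{-1})-d^2}{d+2}. \tag{6}
$$

*Both are equalities when $\gamma=1$.*

*Proof.* Recall that $s_i=\theta_i^\top S\theta_i$, and put $r_i=\theta_i^\top S^{-1}\theta_i>0$. Then $\sum_i s_i=\operatorname{Tr}(S)$ and $\sum_i r_i=\operatorname{Tr}(S^{-1})$. We have $A\theta_i=a_i\theta_i$ and $S_+^{-1}=A^{-1}S^{-1}A^{-1}$, so computing traces in the basis $P$ gives

$$
\operatorname{Tr}(S_+)=\sum_i a_i^2\,s_i,\qquad \operatorname{Tr}(S_+^{-1})=\sum_i a_i^{-2}\,r_i. \tag{7}
$$

Each $a_i$ is a convex combination of $1$ and $s_i^{-1/2}$. The functions $x^2$ and $x^{-2}$ are convex on $(0,\infty)$, so

$$
a_i^2\le1-\gamma+\gamma/s_i,\qquad a_i^{-2}\le1-\gamma+\gamma s_i, \tag{8}
$$

with equality when $\gamma=1$. Substituting (8) into (7) gives (5), as well as

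$$
V(S_+)\le(1-\gamma)V(S)+\gamma\Big(\sum_i s_ir_i-d\Big).
$$

It remains to average over $P$. Each $\theta_i$ is uniform on the sphere, and a standard fourth-moment computation (Appendix A) gives

$$
\mathbb E_\theta\big[(\theta^\top S\theta)(\theta^\top S^{-1}\theta)\big]=\frac{\operatorname{Tr}(S)\operatorname{Tr}(S^{-1})+2d}{d(d+2)}. \tag{9}
$$

Therefore

$$
\mathbb E_P\Big[\sum_i s_ir_i-d\Big]=\frac{\operatorname{Tr}(S)\operatorname{Tr}(S^{-1})+2d}{d+2}-d=\frac{\operatorname{Tr}(S)\operatorname{Tr}(S^{-1})-d^2}{d+2},
$$

which proves (6). ∎

### 3.4 Step 3: Contraction along the trajectory

*Proof of Theorem 1.* Since $\gamma_0=1$, Lemma 4 gives $\operatorname{Tr}(\Sigma_1)=d$ and $\mathbb E[V(\Sigma_1)]=K$. By (5) and induction, $\operatorname{Tr}(\Sigma_k)\le d$ for all $k\ge1$, on every trajectory. For such $k$, we thus have $V(\Sigma_k)\ge0$ by Lemma 3, and

$$
\operatorname{Tr}(\Sigma_k)\operatorname{Tr}(\Sigma_k^{-1})-d^2\le d\,V(\Sigma_k).
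$$

The basis $P_{k+1}$ is independent of $P_1,\dots,P_k$, so (6) yields

$$
\mathbb E[V(\Sigma_{k+1})\mid P_1,\dots,P_k]\le\Big(1-\gamma_k+\frac{\gamma_kd}{d+2}\Big)V(\Sigma_k)=\Big(1-\frac{2\gamma_k}{d+2}\Big)V(\Sigma_k). \tag{10}
$$

Taking expectations, iterating and applying Lemma 3 proves (3).

If $\gamma_j=(j+1)^{-\alpha}$, then $\gamma_0=1$ and each of $\gamma_0,\dots,\gamma_{k-1}$ is at least $k^{-\alpha}$. Hence $\sum_{j=1}^{k-1}\gamma_j\ge k^{1-\alpha}-1$. Using $1-x\le e^{-x}$ and $e^{2/(d+2)}\le e^{2/3}<2$ in (3) gives (4). ∎

**Remark 5 (An exact rate for IDT).** If $\gamma_k=1$ for all $k$, then $\operatorname{Tr}(\Sigma_k)=d$ for $k\ge1$ and (10) is an equality. Thus

$$
\mathbb E[V(\Sigma_k)]=K\Big(\frac d{d+2}\Big)^{k-1},
$$

and for $d\ge2$ the constant $2/(d+2)$ in (10) cannot be increased. In this case $V(\Sigma_k)/2$ equals the symmetrized divergence $\mathrm{KL}(\sigma_k\|\mu)+\mathrm{KL}(\mu\|\sigma_k)$. The local, approximate rate of Draxler et al. (2023) is therefore global and exact once the divergence is symmetrized.

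**Remark 6 (Trace versus smallest eigenvalue).** Thurin et al. (2026, Appendix D) bound $1/\lambda_{\min}(\Sigma_{k+1})$ by applying the second inequality in (8) to a single column of $P_{k+1}$, which they then average as a uniform direction. The column supplied by their eigenvalue estimate is the one with the largest $s_i$. It is not uniformly distributed in general, so that step appears to need a further argument. The trace sums over all columns, so no selection occurs here, and Corollary 2 does not depend on that step.

## 4 Conclusion and Perspectives

For a Gaussian source and a standard Gaussian target, the convergence of slice matching reduces to the linear contraction (10). The bound (3) improves as the steps grow toward $1$. This is consistent with the experiments of Thurin et al. (2026), in which small values of $\alpha$ perform best.

The proof uses the isotropy of the target. For a target $\mathcal N(0,\Lambda)$, the product $s_ir_i$ in Lemma 4 is divided by $\theta_i^\top\Lambda\theta_i$, and (9) no longer closes the recursion. We make no claim about such targets or about non-Gaussian measures.

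## References

- S. S. Chen and R. A. Gopinath. Gaussianization. *Advances in Neural Information Processing Systems*, 13, 2000.
- Y. Chen and S. Liu. Rotated mean-field variational inference and iterative Gaussianization. arXiv:2510.07732, 2025 (version of July 2026).
- G. Cozzi and F. Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. *SIAM Journal on Imaging Sciences*, 18(1):1–19, 2025.
- I. Detherage and R. Shah. Matrix factorizations with uniformly random pivoting. arXiv:2505.02023, 2025.
- F. Draxler, L. Kühmichel, A. Rousselot, J. Müller, C. Schnörr and U. Köthe. On the convergence rate of Gaussianization with random rotations. *International Conference on Machine Learning*, 2023. arXiv:2306.13520.
- V. Laparra, G. Camps-Valls and J. Malo. Iterative Gaussianization: from ICA to random rotations. *IEEE Transactions on Neural Networks*, 2011. arXiv:1602.00229.
- S. Li and C. Moosmüller. Approximation properties of slice-matching operators. *Sampling Theory, Signal Processing, and Data Analysis*, 22(1):15, 2024.
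- S. Li, C. Moosmüller and Y. Wang. Measure transfer via stochastic slicing and matching. arXiv:2307.05705, 2023.
- F. Pitié, A. C. Kokaram and R. Dahyot. Automated colour grading using colour distribution transfer. *Computer Vision and Image Understanding*, 107(1–2):123–137, 2007.
- J. Rabin, G. Peyré, J. Delon and M. Bernot. Wasserstein barycenter and its application to texture mixing. *Scale Space and Variational Methods in Computer Vision*, 435–446, 2011.
- G. Thurin, C. Boyer and K. Nadjahi. Convergence rates for distribution matching with sliced optimal transport. arXiv:2602.10691, 2026.

## Appendix A. Proof of identity (9)

Let $g\sim\mathcal N(0,\mathbf I_d)$. The direction $\theta=g/\|g\|$ is uniform on the sphere and independent of $\|g\|$. Write $g$ in an orthonormal eigenbasis of $S$, with eigenvalues $\lambda_1,\dots,\lambda_d$. Its coordinates satisfy $\mathbb E[g_j^2g_l^2]=1+2\delta_{jl}$, so $\mathbb E\|g\|^4=d(d+2)$ and

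$$
\begin{aligned}
d(d+2)\,\mathbb E_\theta\big[(\theta^\top S\theta)(\theta^\top S^{-1}\theta)\big]
&=\mathbb E\big[(g^\top Sg)(g^\top S^{-1}g)\big]\\
&=\sum_{j,l}\frac{\lambda_j}{\lambda_l}\,(1+2\delta_{jl})
=\operatorname{Tr}(S)\operatorname{Tr}(S^{-1})+2d.\qquad∎
\end{aligned}
$$
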